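# No Partial Credit: The Optimal Unlearning Quality under Limited Memory and Data Access

Claude

*Autonomous unpublished manuscript*

## Abstract

The unlearning sample inference game scores an algorithm by how hard it is to tell forgotten examples from unseen ones. Retraining earns a perfect score, and approximate methods hope to obtain part of that score at part of the cost. We show that, in the worst case and up to constant factors, this is impossible.

We study agnostic learning to excess error $\varepsilon$ inside a class of $2^d$ classifiers on $\ell$-bit inputs. There are $n\gtrsim d/\varepsilon^2$ training examples, of which a random $k\le n/3$ are forgotten. Put $g=d/(n\varepsilon)$. We assume that $kg^2,\ell\gtrsim\log n$, and that either $k\lesssim d/\varepsilon^2$ or $\ell\ge2^{d+1}$. Consider schemes that store fewer than
$$\min\{\Theta(\ell d/\varepsilon^2),\ e^{\Theta(kg^2)}\}$$
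bits and see fewer than $\Theta(d/\varepsilon^2)$ random training examples while unlearning. For the hardest class, the smallest advantage to which they can hold a $q$-sample adversary is $\Theta(\min\{1,g\sqrt q\})$, for every $q$. A learner that never unlearns attains this value. Above either threshold, every adversary's advantage can be reduced to at most $1/n$. The lower bound allows arbitrary computation and a limited number of adaptive reads, and it uses only efficient label-only attacks.

## 1 Introduction

*Machine unlearning* removes the influence of selected training examples from a model, for instance after a legal request for erasure (Cao and Yang, 2015). Retraining on the remaining data solves the problem but is expensive. Most practical methods instead edit the model using the forget set, some stored information, and a limited look at the retained data.

These methods rarely come with guarantees, so they are judged by membership inference attacks (MIAs). Tu, Hu and Ma (2025) put this practice on a firm footing with the *unlearning sample inference game*. An adversary receives the unlearned model and samples from either the forget set or an unused test set, and must say which. The *Unlearning Quality* is one minus the best advantage. Retraining scores exactly 1. In their non-private CIFAR10 experiment, not unlearning at all scores 0.587, and six approximate methods score between 0.574 and 0.888.

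A graded score raises a basic question: **how high can a cheap algorithm score?** The lower bounds we know for unlearning do not answer it. They require the output to reproduce a retraining target or to satisfy a certified guarantee, usually for every deletion request. The game asks for much less. Requests are random, there is no target model, and the *weak* adversaries used in experiments see a single sample. One could therefore hope that a good score is far cheaper than a perfect one.

In this work, we determine the optimal score for agnostic learning over a finite class, with the unlearned model required to stay in that class. We use the parameter range stated in the abstract and made precise in Theorem 3.2. Our contributions are as follows.

- **A lower bound for every adversary strength.** For some class, every accurate scheme below the resource thresholds concedes advantage $\Omega(\min\{1,g\sqrt q\})$ to a $q$-sample adversary. This includes $q=1$ and vanishing advantages.
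- **Matching schemes.** For every class, a Gibbs learner that ignores deletion requests has advantage $O(g\sqrt q)$. Above the thresholds, simple schemes defeat all adversaries. The thresholds for memory and for random reads are thus tight, up to a constant factor or a constant in the exponent.
- **A SWAP argument inside the training set.** Comparing the forget set with a hidden set of retained examples shows that, on suitable tasks, a cheap algorithm cannot treat the two differently.

In summary, on the hardest tasks, improving on doing nothing by a large constant factor against one-sample attacks costs essentially as much as defeating every attack. The result is a minimax statement and does not predict scores on a particular benchmark.

## 2 Related work

### 2.1 Machine unlearning

Exact unlearning reproduces the distribution of a retrained model (Bourtoule et al., 2021), and certified removal approximates it (Guo et al., 2020). Existing limits on these guarantees fall into three groups.

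- **Risk-based.** Sekhari et al. (2021) introduced deletion capacity. Huang and Canonne (2023) determined it for convex unlearning based on differential privacy, without side information. Regehr et al. (2026) give nearly optimal rates for smooth strongly convex losses.
- **Memory-based.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the space needed for exact minimization and realizability testing under arbitrary requests. Radić et al. (2026) bound what a given learner must memorize so that a forget-only algorithm can match its retraining targets under Rényi unlearning.
- **Ambiguity-based.** Cheng et al. (2026) construct datasets that share a model, a forget set and a Hessian but have different retrained models. They deduce lower bounds on the discrepancy from retraining.

The last two groups are closest to our work. Our lower bound needs no retraining target, no certified guarantee and no adversarial request. It ranges over all learners and all choices of stored information.

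### 2.2 Machine unlearning evaluation

We use the game, the zero-grounding theorem and the SWAP idea of Tu et al. (2025). Hayes et al. (2024) develop stronger per-example attacks, and Sarmasarkar et al. (2026) convert attacks into lower bounds on certified parameters. These works measure a given algorithm, whereas we bound the measurement for all algorithms with given resources. Appendix A credits the techniques we borrow.

## 3 The optimal Unlearning Quality

### 3.1 Preliminaries

Let $\mathcal H$ be a class of at most $2^d$ functions $\{0,1\}^\ell\to\{\pm1\}$. For a distribution $\mu$ on labeled examples $z=(x,y)$, write
$$\operatorname{err}(h)=\Pr[h(x)\ne y],\qquad \operatorname{corr}(h)=1-2\operatorname{err}(h).$$
For a statistic $\phi(h,z)$ and a set $A$ of records, $\phi_A(h)$ is its average over $A$. Records are distinct even when their values coincide.

### 3.2 The game with limited resources

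**Initialization.** A dataset $\mathcal D$ of $n+k$ records is split uniformly into a retain set $R$, a forget set $F$ and a test set $T$, with $|F|=|T|=k$. The training set $S=R\cup F$ is listed in the order of $\mathcal D$, and its positions are identified with $[n]$.

**Challenger Phase.** An *$(M,s,r)$-scheme* is a pair of algorithms. The learner maps $S$ to an $M$-bit state $\sigma$, which includes the trained model. The unlearner receives:

- the state $\sigma$, and the positions and contents of $F$;
- the records in a set $B$ of $s$ uniformly random positions of $S$, drawn independently of everything else;
- up to $r$ further records, at positions it chooses adaptively.

It outputs $h\in\mathcal H$. Both algorithms may use unlimited computation and a shared random seed. The set $B$ models minibatches for fine-tuning.

**Adversary Phase.** The adversary receives $h$ and $q$ independent uniform samples, all from $F$ or all from $T$. Its advantage is the absolute difference between its acceptance probabilities in the two cases, with these probabilities averaged over the split. This is the game of Tu et al. with uniform sensitivity. Their weak adversary has $q=1$, and their strong adversary has no fixed bound on $q$.

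Let $\operatorname{Adv}_q$ be the supremum of the advantage over datasets and adversaries. The worst-case Unlearning Quality is $\mathcal Q_q=1-\operatorname{Adv}_q$. Our lower bound uses polynomial-time adversaries that query only predicted labels. Our upper bounds hold against unbounded white-box adversaries.

A constant model has perfect quality, so utility must be required as well.

**Definition 3.1 (Accuracy).** A scheme is *$(\varepsilon,\delta)$-accurate* if, for every $\mu$ and for $\mathcal D\sim\mu^{n+k}$, the unlearned model satisfies $\operatorname{err}(h)\le\min_{\mathcal H}\operatorname{err}+\varepsilon$ with probability at least $1-\delta$.

### 3.3 Advantage and cost

Throughout, $g=d/(n\varepsilon)$. Unspecified constants depend only on $\delta$.

**Theorem 3.2 (No Partial Credit).** *For every $\delta\in(0,1/4]$ there are $c,C>0$ with the following property. Suppose that*

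- *(a) $\varepsilon\le1/60$, $n\ge Cd/\varepsilon^2$ and $k\le n/3$;*
- *(b) $kg^2\ge C\ln n$ and $\ell\ge C\ln n$;*
- *(c) $k\le cd/\varepsilon^2$ or $\ell\ge2^{d+1}$.*

*Then there is a class $\mathcal H$ for which every $(\varepsilon,\delta)$-accurate $(M,s,r)$-scheme with*
$$M\le\min\{c\ell d/\varepsilon^2,\ e^{ckg^2}\},\qquad s\le cd/\varepsilon^2,\qquad r\ln(n/k)\le ckg^2\tag{1}$$
*satisfies*
$$\operatorname{Adv}_q\ge c\min\{1,g\sqrt q\}\quad\text{for all }q\ge1,\qquad \operatorname{Adv}_q\ge1-2\delta\quad\text{for }q\ge C/g^2.$$

The bounds hold on average over a distribution of datasets that depends on neither the scheme nor $q$. The proof is in Appendix B.3.

**Theorem 3.3 (Matching Schemes).** *Under (a), every class $\mathcal H$ has $(\varepsilon,\delta)$-accurate schemes with $r=0$ of each of the following kinds.*

1. *No unlearning: $M=d$, $s=0$, and $\operatorname{Adv}_q=O(g\sqrt q)$ for all $q$.*
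2. *Stored models: for any $\rho\in(0,\delta]$, $M=O(d+\ln n)\,e^{O(kg^2)}/\rho$, $s=0$, and $\operatorname{Adv}_q\le\rho$ for all $q$.*
3. *Retraining on a sample: $\operatorname{Adv}_q=0$ for all $q$, using either $M=O((\ell+\ln n)d/\varepsilon^2)$ and $s=0$, or $M=d$ and $s=O(d/\varepsilon^2)$.*

The proof is in Appendix B.4. Part 2 also explains the first condition in (b). When $kg^2=O(\ln n)$, polynomial memory already gives advantage at most $1/n$.

Under (a)–(c), the two theorems give the following picture for the hardest class, where $C'$ is a large constant.

| Resources | Optimal $\operatorname{Adv}_q$ | Attained by |
|---|---|---|
| $M\ge d$, and (1) holds | $\Theta(\min\{1,g\sqrt q\})$ | no unlearning |
| $M\ge e^{C'kg^2}$ | at most $1/n$ | stored models |
| $M\ge C'\ell d/\varepsilon^2$ or $s\ge C'd/\varepsilon^2$ | $0$ | retraining on a sample |

The thresholds do not depend on $q$.

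### 3.4 SWAP inside the training set

The lower bound combines two facts. First, an accurate model must overfit its training set by about $g$ per example. Second, a cheap algorithm cannot confine this overfitting to $R$. We now formulate the second fact.

Fix a deterministic scheme and fix $B$. Let $W$ be a random object that determines $\mu$ and $S$, with $F$ independent of $W$. Assume $r\le k/2$ and $k\le n/3$. By adding dummy reads, we may assume that the unlearner adaptively reads a set $P\subseteq R$ of exactly $r$ positions. Draw a uniform $(k-r)$-subset $G$ of $R\setminus P$, and put
$$K=F\cup P\cup G.$$
Then $|K|=2k$, and the algorithm never learns $G$.

**Definition 3.4 (Rigidity).** Suppose that for every $h\in\mathcal H$ and every $2k$-set $K_0\subseteq[n]$, we are given an event "$h$ is good for $K_0$", determined by $W$. These events are *$(L,b)$-rigid* if, for every $K_0$ and every set $\Lambda$ of $L$ classifiers,
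$$\Pr\big[\text{at least }L/n\text{ members of }\Lambda\text{ are good for }K_0\ \big|\ S_{K_0\cup B}\big]\le2^{-b}.$$

**Lemma 3.5 (Inner SWAP).** *Suppose that the events are $(L,b)$-rigid and that $M+(2k+2)\log_2n\le b$. Let $\phi(h,z)\in[-1,1]$ be any statistic, possibly depending on $W$. With probability at least $1-5/n$, the output $h$ either is not good for $K$ or satisfies*
$$|\phi_F(h)-\phi_R(h)|\le10\sqrt{\mathcal E},\qquad \mathcal E=\frac{\ln(nL)+r\ln(n/k)}{k}.$$

Rigidity confines good outputs to a short list. This list may depend on all the data in $K$, but it does not depend on which half of $K$ was forgotten. No member of a short list can distinguish a random half from its complement. The proof is in Appendix B.2.

## 4 Consequences for evaluation

**The cost of retraining.** Take $n=\Theta(d/\varepsilon^2)$, so that the scheme must keep the optimal statistical rate. Let $k=\alpha n$ for a small constant $\alpha$, let $\ell=\operatorname{poly}(n)$ satisfy (b), and let $d\gg\log n$. Then $kg^2=\Theta(d)$.

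For a scheme without adaptive reads, beating no unlearning by a large constant factor requires $\Omega(n\ell)$ stored bits or $\Omega(n)$ random reads. Either is a constant fraction of the training set. If $\varepsilon$ is constant, the alternative of adaptive reads also requires $\Omega(n)$ of them.

**Weak versus strong adversaries.** Suppose that $g\to0$ while (a)–(c) hold. Doing nothing then has weak quality $1-O(g)\to1$. Yet on the hard class, every accurate scheme satisfying (1) has strong quality at most $2\delta$. A nearly perfect weak score can therefore coexist with an almost total failure in the full game. A weak advantage should be compared with $g$, and not only with zero.

**Certified removal.** Tu et al. show that $(\epsilon_0,\delta_0)$-certified removal implies advantage at most $2\big(1-\frac{2-2\delta_0}{e^{\epsilon_0}+1}\big)$. This is below $0.51$ at $(\epsilon_0,\delta_0)=(1/2,1/100)$. Hence, under (a)–(c) with $\delta\le1/5$, no accurate scheme on the hard class satisfies both (1) and this certified guarantee, whichever learner it uses.

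## 5 Conclusion

In the parameter range of Theorem 3.2, we determined the best worst-case Unlearning Quality for agnostic learning over a finite class, against adversaries of every sample size. Below a resource threshold, ignoring the deletion request is optimal up to a constant factor in the advantage. Above it, unlearning can be essentially perfect.

Two quantitative questions remain. Our bound on adaptive reads is tight when $\varepsilon$ and $k/n$ are constants and $n=\Theta(d)$, but we do not know the right bound in general. We also do not know the memory threshold for short inputs when $k\gg d/\varepsilon^2$.

## A Additional related work

**Lower-bound techniques.** That accuracy forces correlation with the training data is the fingerprinting principle (Bun et al., 2014; Dwork et al., 2015). Our use of a Beta prior follows Steinke and Ullman (2017). Pooling weak membership signals is the idea behind dataset inference (Maini et al., 2021).

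Our treatment of adaptive reads is a form of cell sampling (Panigrahy et al., 2010). The random class is analyzed by the standard union bound for extractors. The observation that answers to many deletion requests reveal retained data appears in the memory bounds of Section 2.1 and in Cohen et al. (2026). The new ingredient is Lemma 3.5, which turns a restriction on memory into an attack on a random forget set.

**Upper-bound techniques.** The schemes use known tools. These are the exponential mechanism (McSherry and Talwar, 2007), square-root stability under resampling (compare Bun et al., 2023), and importance resampling (Agapiou et al., 2017). Nguyen et al. (2022) applied importance sampling to unlearning. We include the analyses to show that the lower bound is tight.

## B Omitted details from Section 3

### B.1 Design choices

**Models stay in the class.** This models unlearning within a fixed architecture, and our hard instances need it. In the first instance below, a predictor outside $\mathcal H$ could keep a small table of label counts and update it exactly.

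**Computation is free.** This strengthens the lower bound. The schemes in Theorem 3.3 may enumerate $\mathcal H$, and we do not claim that they are fast.

**Cited tools.** We use three published facts.

- *Hoeffding (1963).* Let $Y$ be a sum of $j$ values in $[-1,1]$, independent or sampled without replacement. Then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{jt^2/2}$. Consequently, each tail of $Y/j$ at distance $t$ from its mean has probability at most $e^{-jt^2/2}$.
- *Marchal and Arbel (2017).* A $\operatorname{Beta}(a,b)$ variable is sub-Gaussian with variance proxy at most $1/(4(a+b+1))$.
- *Zero grounding (Tu et al., 2025).* If the law of $h$ depends on the split only through $R$, then every adversary has advantage zero.

### B.2 Proof of Lemma 3.5

For each fixed $2k$-set $K_0$, define
$$\Lambda(K_0)=\big\{h':\ \Pr[h'\text{ is good for }K_0\mid\sigma,S_{K_0\cup B}]\ge2/n\big\}.$$
The probability is over $W$ alone. Thus $\Lambda(K_0)$ is a function of $(\sigma,S_{K_0\cup B})$.

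**The lists are short.** When $|\Lambda(K_0)|\ge L$, let $Z$ be the fraction of its first $L$ members that are good for $K_0$. Given $(\sigma,S_{K_0\cup B})$, the mean of $Z$ is at least $2/n$. Hence $Z\ge1/n$ with conditional probability at least $1/n$.

On the other hand, fix one of the $2^M$ values of $\sigma$. Those $L$ members are then a function of $S_{K_0\cup B}$, so rigidity applies to them. A union bound over the values of $\sigma$ gives
$$\frac1n\Pr[|\Lambda(K_0)|\ge L]\le\Pr[|\Lambda(K_0)|\ge L,\ Z\ge1/n]\le2^{M-b}.$$
There are at most $n^{2k}$ sets $K_0$. So all lists have size below $L$, except with probability $n^{2k+1}2^{M-b}\le1/n$.

**Good outputs are listed.** Let $P(F_0)$ be the positions read on request $F_0$. For a $k$-set $F_0\subset K_0$,
$$\Pr[F=F_0,K=K_0\mid W]=\frac{\mathbf 1\{P(F_0)\subseteq K_0\}}{\binom nk\binom{n-k-r}{k-r}}.\tag{2}$$
The indicator is determined by $(\sigma,S_{K_0\cup B})$: simulate the unlearner until it finishes or tries to read outside $K_0$. When the indicator equals 1, the same simulation determines the output.

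Conditioning on $F=F_0$ and $K=K_0$ therefore does not change the law of $W$ given $(\sigma,S_{K_0\cup B})$. By the definition of the lists,
$$\Pr[h\text{ is good for }K,\ h\notin\Lambda(K)]\le2/n.$$

**Listed models are balanced.** By (2), the law of $(F,K)$ given $W$ is at most $\Delta$ times the uniform law on nested pairs, where
$$\Delta=\frac{\binom{n-k}k}{\binom{n-k-r}{k-r}}\le(2n/k)^r\le(n/k)^{2r}.$$
Under the uniform law, $F$ is a uniform half of $K$. Both $\Lambda(K)$ and $\phi$ are fixed by $(W,K)$. Put
$$t=\sqrt{2\ln(2nL\Delta)/k}\le2\sqrt{\mathcal E}.$$
Consider the event that $|\Lambda(K)|<L$ and some $h'\in\Lambda(K)$ has $|\phi_F(h')-\phi_K(h')|>t$. Its true probability is at most $\Delta\cdot2Le^{-kt^2/2}=1/n$.

Since $\phi_F-\phi_{K\setminus F}=2(\phi_F-\phi_K)$, outside the three exceptional events a good output satisfies
$$|\phi_F(h)-\phi_{K\setminus F}(h)|\le4\sqrt{\mathcal E}.$$

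**The other half represents $R$.** Given $(W,F)$, both $h$ and $P$ are fixed, and $G$ is a uniform subset of $R\setminus P$ of size at least $k/2$. Except with probability $1/n$,
$$|\phi_G(h)-\phi_{R\setminus P}(h)|\le2\sqrt{\ln(2n)/k}\le3\sqrt{\mathcal E}.$$
Adding $P$ changes these two averages by at most $2r/k$ and $2r/(n-k)$, respectively. The sum of these changes is at most $3r/k\le3\sqrt{\mathcal E}$.

The total error is at most $10\sqrt{\mathcal E}$, and the total failure probability is at most $5/n$. ∎

### B.3 Proof of Theorem 3.2

We choose $c$ small first and then $C$ large. Conditions (a) and (b) imply
$$d\ge kg^2\ge C\ln n,\qquad g\le\varepsilon/C,\qquad \varepsilon^{-2}\le n.$$
In particular, (1) gives $r\le k/2$. Define
$$u=\lfloor d/8\rfloor,\qquad w=\lfloor(60\varepsilon)^{-2}\rfloor,\qquad m=3uw,\qquad\gamma=\varepsilon m/n.$$
For an absolute constant $c_0>0$, we have $c_0d/\varepsilon^2\le m\le d/\varepsilon^2\le n$. Hence $c_0g\le\gamma\le g$.

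We draw a random $\mu$ as described below, and then draw $\mathcal D\sim\mu^{n+k}$. Equivalently, given $\mu$, the samples $S\sim\mu^n$ and $T\sim\mu^k$ and the uniform set $F\subset[n]$ are independent. Let $W=(\mu,S)$.

#### Step 1: two instances

In both instances, an input contains a uniformly random *slot* $j\in[m]$.

**Code instance, used when $k\le cd/\varepsilon^2$.** Let
$$\lambda=\min\{\lfloor\ell/2\rfloor,\lceil e^{ckg^2}\rceil\},\qquad X=[m]\times\{0,1\}^\lambda.$$
By (b), $X$ embeds in $\{0,1\}^\ell$. Also $\lambda\ge\log_2n$, and $\lambda$ exceeds any fixed constant once $C$ is large.

Let $\mathcal H$ consist of $2^d$ independent uniformly random functions $X\to\{\pm1\}$, extended arbitrarily outside $X$. We will fix a suitable outcome below. To define $\mu$, draw independent uniform *atoms* $x_j\in\{0,1\}^\lambda$ and uniform biases $\theta_j\in[-1,1]$. An example in slot $j$ has input $(j,x_j)$ and a label of mean $\theta_j$. Put $\theta_{j,h}=\theta_jh(j,x_j)$.

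**Table instance, used otherwise.** Here $\ell\ge2^{d+1}$. An input is $(j,v)$ with $v\in\{\pm1\}^{2^d}$. The classifiers are the coordinates, $h(j,v)=v_h$. Draw all $\theta_{j,h}$ independently and uniformly from $[-1,1]$. The label $y$ is uniform. Given $(j,y)$, the products $yv_h$ are independent, with means $\theta_{j,h}$.

In both instances,
$$\operatorname{corr}(h)=\frac1m\sum_j\theta_{j,h}.$$
For an example $z=(x,y)$ in slot $j$, our attack statistic is
$$\psi(h,z)=\tfrac12\big(yh(x)-\theta_{j,h}\big)\in[-1,1].$$
It has mean zero on a fresh example from any given slot.

#### Step 2: a classifier with correlation $5\varepsilon$ exists

Fix $a_1,\dots,a_m\in[-1,1]$ such that at least $m/3$ of them have magnitude at least $1/2$. Let $\xi_j$ be independent uniform signs. Form $u$ blocks, each containing $w$ of these large entries.

A block sum $Y=\sum\xi_ja_j$ has variance $v\ge w/4$ and fourth moment at most $3v^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt w/4]\ge3/32>1/16$. The sum over the remaining entries is nonnegative with probability at least $1/2$. Since $u\sqrt w/4=m/(12\sqrt w)\ge5\varepsilon m$,
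$$\Pr\Big[\sum_j\xi_ja_j\ge5\varepsilon m\Big]\ge\tfrac12\,16^{-u}\ge2^{-d/2-1}.\tag{3}$$
Independent uniform biases meet the magnitude condition except with probability $e^{-m/18}$.

In the code instance, condition on the biases and atoms, and apply (3) independently to the $2^d$ functions. The probability that none has correlation at least $5\varepsilon$ is at most
$$e^{-m/18}+\exp(-2^{d/2-1})\le\delta/16.$$
By Markov's inequality, at least three quarters of the choices of $\mathcal H$ satisfy
$$\Pr_\mu\big[\max_{\mathcal H}\operatorname{corr}\ge5\varepsilon\big]\ge1-\delta/4.\tag{4}$$
In the table instance, each classifier independently reaches $5\varepsilon$ with probability at least $2^{-d/2-2}$, by (3) and the symmetry of the biases. So (4) holds there too.

Given (4), the output of an accurate scheme satisfies
$$\Pr[\operatorname{corr}(h)\ge3\varepsilon]\ge1-5\delta/4.\tag{5}$$

In Steps 3–5 we fix the scheme's randomness and $B$. The probability bounds hold for every such choice, so they also hold on average.

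#### Step 3: rigidity

**Code instance.** Call $h$ good if $\operatorname{corr}(h)\ge2\varepsilon$. Set
$$L_0=\lceil8\ln(8|X|)/\varepsilon^2\rceil\le25\lambda/\varepsilon^2,\qquad L=nL_0.$$
We claim that, with probability at least $2/3$ over $\mathcal H$, the average $f$ of any $L_0$ of its functions satisfies
$$\sum_{x\in A}|f(x)|\le\sqrt{2d|A|}+\varepsilon|A|/2\qquad\text{for all }A\subseteq X.\tag{6}$$

To prove this, fix the $L_0$ indices, a set $A$ of size $i\ge1$, and a sign for each point of $A$. The signed sum of $f$ over $A$ exceeds $t$ with probability at most $\exp(-t^2L_0/(2i))$. When $t$ is the right side of (6), this is at most $e^{-dL_0}(8|X|)^{-i}$. There are at most $2^{dL_0}(2|X|)^i$ choices of indices, set and signs. So the total failure probability is at most $\sum_{i\ge1}4^{-i}=1/3$.

Fix a class that satisfies both (4) and (6).

Consider $L_0$ classifiers with average $f$, and let $Y=\{x\in X:|f(x)|>\varepsilon\}$. Applying (6) to $Y$ gives $|Y|\le8d/\varepsilon^2$.

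Suppose that all $L_0$ classifiers are good. Let $A$ be the set of points $(j,x_j)$ that lie in $Y$. By (6),
$$2\varepsilon m\le\sum_j|f(j,x_j)|\le\sqrt{2d|A|}+\varepsilon|A|/2+\varepsilon(m-|A|)\le\sqrt{2d|A|}+\varepsilon m.$$
Therefore
$$|A|\ge\frac{\varepsilon^2m^2}{2d}\ge a:=\frac{c_0^2d}{2\varepsilon^2}.$$

The records $S_{K_0\cup B}$ reveal at most $2k+s\le a/2$ slots. Given these records, the atoms of the other slots remain independent and uniform. At least $a/2$ of those atoms must land in $Y$. A union bound over subsets of $Y$ shows that this has probability at most $2^{|Y|-\lambda a/2}$.

Now take a union bound over the $L_0$-subsets of a set of $L$ classifiers. The probability in Definition 3.4 is at most
$$(en)^{L_0}\,2^{8d/\varepsilon^2}\,2^{-\lambda a/2}\le2^{-\lambda a/4}.$$
Here $L_0\log_2(en)\le\lambda a/8$ because $d\ge C\ln n$, and $8d/\varepsilon^2\le\lambda a/8$ because $\lambda$ is large. So the events are $(L,\lambda a/4)$-rigid.

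It remains to check the memory hypothesis of Lemma 3.5. First,
$$(2k+2)\log_2n\le4c\lambda d/\varepsilon^2\le\lambda a/8.$$
Second, (1) gives $M\le3c\lambda d/\varepsilon^2$ or $M\le\lambda$, according to which term defines $\lambda$. In either case $M\le\lambda a/8$.

**Table instance.** Put $U=[n]\setminus(K_0\cup B)$, so that $|U|\ge n/4$. Call $h$ good for $K_0$ if $\psi_U(h)\ge\gamma$.

Condition on $\mu$, on all slots, and on $S_{K_0\cup B}$. These events are then independent across $h$. Each has probability at most
$$e^{-n\gamma^2/8}\le\frac1{2en},$$
since $n\gamma^2\ge c_0^2C\ln n$. Take $L_0=\lceil M+(2k+2)\log_2n\rceil$ and $L=nL_0$. The probability in Definition 3.4 is at most $(en)^{L_0}(2en)^{-L_0}=2^{-L_0}$. So the events are $(L,L_0)$-rigid, and Lemma 3.5 applies.

**The error in Lemma 3.5.** In both instances, $\ln(nL)\le ckg^2+O(\ln n)$. By (1) and (b),
$$\mathcal E\le\big(2c+O(1/C)\big)g^2.$$
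We may thus assume that $10\sqrt{\mathcal E}\le\gamma/20$. We may also assume that each fixed multiple of $\sqrt{\ln(2n)/k}$ appearing below is at most $\gamma/20$.

#### Step 4: accuracy forces overfitting

Condition on $S$ and $F$, and on all atoms in the code instance. This fixes the output $h$. Let $n_j$ be the number of training records in slot $j$, and let $t_j$ be the sum of $yh(x)$ over those records.

The variables $\theta_{j,h}$ are conditionally independent, with
$$\frac{1+\theta_{j,h}}2\sim\operatorname{Beta}\Big(1+\frac{n_j+t_j}2,\ 1+\frac{n_j-t_j}2\Big).$$
Thus $\theta_{j,h}$ has mean $t_j/(n_j+2)$ and variance proxy at most $1/(n_j+3)$. It follows that
$$2n\psi_S(h)-2m\operatorname{corr}(h)=\sum_j\big(t_j-(n_j+2)\theta_{j,h}\big)$$
is centered and sub-Gaussian, with variance proxy at most $n+2m\le3n$. Except with probability $1/n$,
$$\Big|\psi_S(h)-\frac mn\operatorname{corr}(h)\Big|\le2\sqrt{\ln(2n)/n}\le\gamma/20.\tag{7}$$

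#### Step 5: the forget set inherits the overfitting

We show that, outside an event of probability at most $9/n$,
$$|\psi_T(h)|\le\gamma/20,\qquad\text{and}\qquad\operatorname{corr}(h)\ge2\varepsilon\ \Longrightarrow\ \psi_F(h)\ge3\gamma/2.\tag{8}$$
Given $\mu$, the test set is independent of $h$. So the first assertion fails with probability at most $1/n$, by Hoeffding's inequality.

For the second, exclude the failures of (7) and of Lemma 3.5, which have total probability at most $6/n$. Suppose that $\operatorname{corr}(h)\ge2\varepsilon$. Then $\psi_S(h)\ge1.95\gamma$. Recall that $\psi_S$ is a convex combination of $\psi_F$ and $\psi_R$.

If $h$ is good for $K$, then $|\psi_F(h)-\psi_R(h)|\le\gamma/20$, and so $\psi_F(h)\ge1.9\gamma$. This completes the code instance, where $\operatorname{corr}(h)\ge2\varepsilon$ is the definition of good.

In the table instance, it remains to treat $\psi_U(h)<\gamma$, where $U=[n]\setminus(K\cup B)$. Put $R'=R\setminus(B\cup P)$. Each of the following fails with probability at most $1/n$.

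- $\psi_{R'}(h)\le\psi_U(h)+\gamma/20$. Indeed, given $W$, $F$ and $|U|$, the set $U$ is a uniform subset of $R'$ of size at least $n/4$.
- $\sum_{i\in B\cap R}\psi(h',z_i)\le2\sqrt{sd}$ for every $h'\in\mathcal H$. This follows by conditioning on $(\mu,F)$ and taking a union bound over $\mathcal H$.

The positions in $P\setminus B$ contribute at most $r$ to the sum over $R$. Hence, for small $c$,
$$\psi_R(h)\le1.05\gamma+\frac{2\sqrt{sd}+r}{n-k}\le1.05\gamma+(3\sqrt c+c)g<1.95\gamma.$$
So $\psi_R(h)<\psi_S(h)$, which forces $\psi_F(h)\ge\psi_S(h)\ge1.95\gamma$. This proves (8).

#### Step 6: the adversary

The adversary holds the parameters of $\mu$. It obtains $\theta_{1,h},\dots,\theta_{m,h}$ by label queries. In the code instance, it queries the $m$ atoms. In the table instance, $d$ queries reveal the binary index of the coordinate $h$.

It computes $\operatorname{corr}(h)$ to within $\varepsilon/2$ and rejects if the result is below $2.5\varepsilon$. Let $\Gamma$ be the event that this check passes. Then $\Gamma$ implies $\operatorname{corr}(h)\ge2\varepsilon$. By (5), $\Gamma$ and (8) hold together with probability at least
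$$1-5\delta/4-9/n\ge1/2.$$

**Few samples.** Let $q=2i+1\le\gamma^{-2}$. For each sample $z$, the adversary draws a sign with mean $\psi(h,z)$. It accepts if the majority of the signs is positive.

Given the dataset, the split and $h$, these signs are independent. Their common mean is $\psi_F(h)$ in one world and $\psi_T(h)$ in the other. Let $\frac12+\Phi(t)$ be the probability of a positive majority when the mean is $t$. Then $\Phi(0)=0$ and
$$\Phi'(t)=\frac q2\binom{2i}i4^{-i}(1-t^2)^i.$$
The standard bounds on central binomial coefficients give $\sqrt{q/8}\le\Phi'(0)\le\sqrt q/2$. Also $(1-t^2)^i\ge1/2$ for $|t|\le\gamma$. So, under $\Gamma$ and (8),
$$\Phi(\psi_F(h))-\Phi(\psi_T(h))\ge\gamma\sqrt q/6-\gamma\sqrt q/40\ge\gamma\sqrt q/8.$$
Outside $\Gamma$, the adversary rejects in both worlds. Storing the biases to $O(\log n)$ bits changes the advantage by at most $1/n$. The average advantage is therefore at least
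$$\frac{\gamma\sqrt q}{16}-\frac{10}n\ge\frac{\gamma\sqrt q}{32},$$
where we used $n\gamma\ge c_0d/\varepsilon$ and the fact that $d$ is large.

For general $q$, use the largest odd number of samples not exceeding $\min\{q,\gamma^{-2}\}$. This number is at least a third of that minimum. The first bound of the theorem follows.

**Many samples.** Suppose that $q\ge C/g^2$. After the check, the adversary accepts if the average of $\psi$ over $\lceil C/g^2\rceil$ samples is at least $\gamma$. Under $\Gamma$ and (8), it errs in each world with probability at most $\delta/8$, by Hoeffding's inequality. Its average advantage is at least
$$(1-5\delta/4-9/n)(1-\delta/4)-10/n\ge1-2\delta.$$

Both adversaries run in time polynomial in $n\ell$. Each bound holds on average over $(\mu,\mathcal D)$, so it holds for some fixed pair. ∎

### B.4 Proof of Theorem 3.3

Let $e(h,z)=\mathbf 1\{h(x)\ne y\}$, and define
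$$\pi_A(h)\propto\exp\big(-\beta|A|\,e_A(h)\big),\qquad\beta=\frac{4\big(d\ln2+\ln(4/\delta)\big)}{n\varepsilon}=O(g).$$
For $A\in\{S,R\}$, a draw from $\pi_A$ exceeds the minimum empirical error by more than $\varepsilon/2$ with probability at most $2^de^{-\beta n\varepsilon/4}=\delta/4$. By (a) and Hoeffding's inequality, all empirical errors on $A$ are within $\varepsilon/4$ of the true errors, except with probability $\delta/4$. So sampling from $\pi_A$ is $(\varepsilon,\delta/2)$-accurate.

**Part 1.** The learner draws $h\sim\pi_S$, and the unlearner returns it unchanged.

Fix $\mathcal D$. Generate the split by choosing $R$, pairing the other $2k$ records uniformly, and using independent signs $\xi_i$ to assign one member of each pair to $F$. Generate the adversary's samples by drawing $q$ pair indices. Let $I$ be the set of indices drawn. Condition on everything except $\xi=(\xi_i)_{i\in I}$.

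For some distribution $\pi_0$ and functions $D_i:\mathcal H\to[-\frac12,\frac12]$, the model has law
$$\pi_\xi(h)\propto\pi_0(h)\exp\Big(\beta\sum_{i\in I}\xi_iD_i(h)\Big).$$
The test samples under $\xi$ are exactly the forget samples under $-\xi$. Hence the advantage is at most
$$\mathbb E\operatorname{TV}(\pi_\xi,\pi_{-\xi})\le2\,\mathbb E\operatorname{TV}(\pi_\xi,\pi_0).$$
By Jensen's inequality,
$$\mathbb E_\xi\operatorname{KL}(\pi_0\|\pi_\xi)\le\ln\mathbb E_{\pi_0}\prod_{i\in I}\cosh(\beta D_i)\le\beta^2q/8.$$
Pinsker's inequality now gives $\operatorname{Adv}_q\le\beta\sqrt q/2$.

**Part 2.** Let $\nu(h)\propto\exp(-\beta(n-k)e_S(h))$. The learner stores
$$J=\lceil2e^{2\beta^2k}/\rho\rceil$$
independent draws from $\nu$, together with their training error counts. This takes $J(d+\lceil\log_2(n+1)\rceil)$ bits. The unlearner selects a stored model with probability proportional to $e^{V(h)}$, where
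$$V(h)=\beta k\big(e_F(h)-e_S(h)\big).$$
It can compute $V$ from the state and $F$.

Observe that $\pi_R\propto\nu e^V$. By Jensen's inequality, the ratio $\omega=\pi_R/\nu$ satisfies $\omega(h)\le\exp(V(h)-\mathbb E_\nu V)$. For fixed $S$ and $h$, this exponent is $\beta$ times a centered sum of $k$ values in $[-1,1]$, sampled without replacement. Therefore
$$\mathbb E_F\mathbb E_\nu\,\omega^2\le e^{2\beta^2k}.$$

Fix $F$, and let $h_2,\dots,h_J$ be independent draws from $\nu$. Since $\mathbb E_\nu\omega=1$, Jensen's inequality shows that the probability of outputting $h$ is
$$J\nu(h)\,\mathbb E\frac{\omega(h)}{\omega(h)+\sum_{i=2}^J\omega(h_i)}\ \ge\ \pi_R(h)\frac J{J+\omega(h)}\ \ge\ \pi_R(h)\Big(1-\frac{\omega(h)}J\Big).$$
So the output law is within total variation distance $\mathbb E_\nu\omega^2/J$ of $\pi_R$. Averaged over the split, this distance is at most $\rho/2$.

Sampling from $\pi_R$ has zero advantage by zero grounding. Hence the scheme has advantage at most $\rho$. It fails to be accurate with probability at most $\delta/2+\rho/2\le\delta$.

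**Part 3.** Take $n_0=O(d/\varepsilon^2)$ uniformly random positions of $S$, with a sufficiently large implied constant. By (a), we have $n_0\le n$. Either store these records with their positions, or obtain them as $B$. The unlearner discards those in $F$ and minimizes the empirical error on the rest, with a fixed rule for ties.

The number of survivors has a law that does not depend on the split. Given that number, the survivors form a uniform subset of $R$. Zero grounding thus gives advantage zero.

Since $k\le n/3$, at least $n_0/2$ records survive with probability at least $1-\delta/2$. The survivors are an i.i.d. sample from $\mu$, so uniform convergence gives $(\varepsilon,\delta)$-accuracy. ∎
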